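# Acceleration via Random Audits for Biased Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a smooth, strongly convex function with condition number $\kappa$, and let $\mathcal G(\xi,x)$ be a gradient oracle with $\mathbb E\|\mathcal G(\xi,x)-\nabla F(x)\|^2\le\alpha^2\|\nabla F(x)\|^2$, where $\alpha\le1/2$. The oracle may be biased or deterministic. For fixed $\alpha>0$, the best upper bounds in the literature are linear in $\kappa$, as for gradient descent. We give a randomized method that reduces the expected optimality gap by a factor $\varepsilon$ using

$$O\left(\kappa^{\frac12+C\alpha^{1/16}}\log\frac1\varepsilon\right)$$

expected oracle calls, where $C$ is an absolute constant. Every linear-span method needs an exponent of at least $\frac12+\frac{\alpha}{2\pi}$, so the loss in the exponent is polynomial in $\alpha$. In particular, $\Theta(\log\log\kappa)$ bits of relative accuracy are necessary and sufficient for such methods to attain Nesterov's rate.

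The main tool applies to an arbitrary inexact oracle. At the accelerated rate, it finds a point whose gradient is, in mean square, within a polylogarithmic factor of the oracle's error at that same point.

## 1. Introduction

Gradients used in computation are often biased. Rounding, compression and inexact inner solves produce errors that are proportional to the gradient and that do not vanish when queries are repeated. The classical model for this is relative error [15]. We use its stochastic form

$$\mathbb E_\xi\|\mathcal G(\xi,x)-\nabla F(x)\|^2\le\sigma^2+\alpha^2\|\nabla F(x)\|^2,\tag{1}$$

with no assumption on the mean of $\mathcal G$.

Fu [6] studies stochastic gradient descent under (1) and a correlation condition, in the $(\lambda,\sigma_0,\sigma_1)$ model, with simple hardware as one motivation. Here $\sigma_0=\sigma$ and $\sigma_1=\alpha$. For $\sigma=0$ he proves a rate close to $1/T$ for the squared gradient norm after $T$ steps, which is nearly the rate of exact gradient descent. With exact gradients, however, momentum is much faster on convex and nearly convex problems. Nesterov's method [14] replaces the factor $\kappa$ in the complexity of gradient descent by $\sqrt\kappa$. We ask how much of this gain a biased oracle allows.

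Accelerated methods are known to accumulate oracle errors [5]. Gannot [7] and Vasin et al. [19] retain the accelerated rate when $\alpha=O(\kappa^{-3/4})$. Kornilov et al. [9] extend this to $\alpha=O(\kappa^{-1/2})$, and Vasin et al. [20] obtain a complexity factor $O(\sqrt\kappa+\alpha\kappa)$. Vasin, Tyurin and Gasnikov [21] allow an absolute error as well. Tyurin et al. [17] report a bound for convex functions which, after restarts, gives $O(\sqrt\kappa+\alpha^2\kappa)$ for $\alpha\le1/2$. All of these bounds require polynomially small $\alpha$ for full acceleration, and they are linear in $\kappa$ for fixed $\alpha$.

In the other direction, Vasin and Gasnikov [18] prove a lower bound for linear-span methods. It shows that the accelerated rate deteriorates when $\alpha$ reaches the order $1/\log\kappa$.

### 1.1. Our Contributions

We prove the following results. The first three concern $\mu$-strongly convex functions.

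1. **Constant error (Theorem 15).** For $\sigma=0$ and $\alpha\le1/2$, the complexity is $O(\kappa^{1/2+C\alpha^{1/16}}\log(1/\varepsilon))$.

2. **Arbitrary error (Theorem 10).** Without assuming (1), $O(n\sqrt\kappa)$ expected calls produce a random point $W$ with
$$\mathbb E\|\nabla F(W)\|^2\le\operatorname{polylog}(\kappa)\left(\mathbb E\|\mathcal G(\xi,W)-\nabla F(W)\|^2+e^{-\Omega(n)}\mu\,(F(x_0)-\min F)\right).$$

3. **Full acceleration (Theorem 11).** If $\alpha\le c/\log^{16}(2\kappa)$, the rate is that of Nesterov's method up to a constant factor. The absolute error adds $O(\sigma^2/\mu)$ to the gap.

4. **Nonconvex functions (Corollary 12).** For $L$-smooth, $\ell$-weakly convex functions, the accelerated rate $\sqrt{L\ell}/T$ for the squared gradient norm also holds under inverse-polylogarithmic relative error.

For comparison, Theorem 16 gives a short proof of a lower bound of the type obtained in [18]. The two bounds place the optimal exponent between $\frac12+\frac\alpha{2\pi}$ and $\frac12+C\alpha^{1/16}$. We do not determine the exact power of $\alpha$, and our constants are far too large for practical use.

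Several ingredients come from earlier work. Computing an expensive correction with small probability is the idea of randomized multilevel Monte Carlo [8, 16], which was applied to proximal points in [2, 4]. Momentum at several time scales appears in [12, 22]. We make gradients small by recursive regularization [1, 10], and we use inexact proximal steps in the spirit of [11, 13]. The new ingredients are the audit of a block of biased gradients and an analysis that keeps the error from growing through the recursion.

### 1.2. Organization of This Paper

Section 2 explains the method informally. Section 3 defines the framework, and Section 4 analyzes it. Section 5 derives the results for arbitrary and for small errors. Section 6 treats constant error. Section 7 contains the lower bound, and Section 8 lists open questions.

## 2. Overview of Our Method

A momentum method adds up gradients. The sum of $m$ nearly orthogonal unit gradients has norm about $\sqrt m$. Their errors may all point in the same direction, and then they add up to $\alpha m$. After about $\alpha^{-2}$ steps the sum is unreliable.

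We repair the sum by *audits*. Divide time into dyadic blocks. To audit a block, we look for a point at which the gradient of $F$ is close to the average of the vectors recorded for the two halves of the block. One query at that point replaces the average. The error of this query is relative to the norm of the average, so it benefits from the cancellation within the block. Convexity shows that the new tangent plane can replace the old ones in the analysis.

Finding the point is a better-conditioned minimization problem, which we solve recursively. Auditing every block would be too expensive, so we audit each block with a small probability $q$ and divide the correction by $q$. A large correction comes with a proportionally large gain in the convexity inequality. This gain pays for the sampling variance.

The analysis bounds the optimality gap by the oracle's error at a random query point, which we call a witness. To handle constant $\alpha$, we use witnesses to turn an oracle for $F$ into an oracle for a Moreau envelope of $F$, without increasing $\alpha$. One such transformation reduces the smoothness constant by a factor exponential in a power of $1/\alpha$. Its cost exceeds the square root of that factor by only $\operatorname{poly}(1/\alpha)$. Repeating it gives the main theorem.

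## 3. A Framework of Random Audits

### 3.1. Notation

We work in a real separable Hilbert space, such as $\mathbb R^n$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a strongly convex $F$, let $x^*$ be its minimizer and let $\Delta(x)=F(x)-F(x^*)$.

An oracle call at $x$ returns $\mathcal G(\xi,x)$, where $\xi$ is drawn independently from a fixed distribution. Both $F$ and $\mathcal G$ are fixed before the algorithm tosses its coins. Define

$$\mathcal E(x)=\mathbb E_\xi\|\mathcal G(\xi,x)-\nabla F(x)\|^2.$$

We assume $\mathcal E(x)=O(1+\|x\|^2)$, so that all second moments below are finite. When we add a known quadratic to $F$, we add its gradient to the oracle. This leaves $\mathcal E$ unchanged.

For an integer $k\ge0$, let $\mu_k=4^{-k}$. Let $\mathcal F_k$ be the class of functions $F$ for which $F-\frac{\mu_k}2\|\cdot\|^2$ is convex and $1$-smooth. These functions are $\mu_k$-strongly convex and $2$-smooth.

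The parameter $d$ bounds the number of levels. It is a power of two with $d>k$ and $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant. We put $P_0=d^{30}$. The letters $C$ and $c$ denote positive absolute constants, which do not depend on $d$.

**Lemma 1.** *Let $F$ be convex and differentiable, let $\nu>0$, and let $\tilde x$ minimize $\tilde F(x)=F(x)+\langle b,x\rangle+\frac\nu2\|x-o\|^2$. Then $\|\nabla F(x)\|\le\|\nabla\tilde F(x)\|+\|\nabla F(\tilde x)\|$ for all $x$.*

**Proof.** We have $\nabla\tilde F(x)=(\nabla F(x)-\nabla F(\tilde x))+\nu(x-\tilde x)$. The two summands have a nonnegative inner product. Hence $\|\nabla F(x)-\nabla F(\tilde x)\|\le\|\nabla\tilde F(x)\|$. ∎

**Definition 2.** A *witness of cost $T$* is a measure $\omega=|\omega|\cdot\operatorname{Law}(W)$, where $W$ is a random point generated with at most $T$ expected oracle calls. The mass $|\omega|$ does not depend on the function, the oracle or the starting point. For $P>0$, define

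$$\omega[F,P]=\int\left(\mathcal E(x)-\frac{\|\nabla F(x)\|^2}{P}\right)\omega(dx).$$

This quantity is linear in $\omega$ and increasing in $P$, and it may be negative. A nonnegative combination of witnesses is again a witness, obtained by choosing one term with probability proportional to its mass. If a witness depends on an earlier random computation, its expectation is a witness, and the costs add.

Suppose that $\|\nabla F\|\le\|\nabla\tilde F\|+a$ everywhere, that the two oracles have the same $\mathcal E$, and that $P\ge\tilde P+P_0$. The inequality $(s+a)^2/P\le s^2/\tilde P+a^2/P_0$ gives

$$\omega[\tilde F,\tilde P]\le\omega[F,P]+|\omega|a^2/P_0.\tag{2}$$

### 3.2. The Algorithms

Fix $F\in\mathcal F_k$. The parameters are

$$N=2^k,\qquad B=\min(N,d^{28}),\qquad 2^J=N/B,\qquad q=d^{-23},\qquad\beta=d^{-13},\qquad\theta=\frac{2\beta}{1/4-\beta^2},$$

$$a_j=\frac1d+2^{-(k-j)/2},\qquad c_j=\frac1{20}\sum_{i=j}^ka_i\qquad(0\le j\le k).$$

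Then $\sum_ja_j\le5$, $c_j\le1/4$, and $8\beta\le\theta\le9\beta$. An absolute constant $\rho\in(0,1)$ is chosen in the proof of Theorem 9. Put $n_d=\lceil d^{5/4}\rceil$. For large $d_0$ we have $\rho^{n_d}\le4^{-d}d^{-40}$.

A *block* $I$ of *level* $j=j(I)$ is a dyadic subinterval of $\{1,\ldots,N\}$ of length $m_I=2^j$. Its first and second halves are $I'$ and $I''$. The block $I_0=\{1,\ldots,N\}$ is the root. A block is *auditable* if $1\le j\le J$. Let $p_I=\frac12-\beta$ for auditable blocks and $p_I=\frac12$ for the others.

**Algorithm** $\mathrm{Epoch}_k(F,x_0)$

1. Call $\mathrm{Run}(I_0,0)$.
2. Return $\rho x_N+(1-\rho)z_{I_0}$.

**End of Algorithm**

**Algorithm** $\mathrm{Run}(I,v_I)$

1. If $I=\{t\}$, set $y_t=x_{t-1}-v_I$ and query $h_I=\mathcal G(\xi,y_t)$. Set $x_t=y_t-h_I/4$, $y_I=z_I=y_t$ and $M_I=h_I$, and return.
2. Call $\mathrm{Run}(I',v_I)$ and then $\mathrm{Run}(I'',v_I+c_{j(I)}M_{I'})$.
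3. Set $z_I=p_Iz_{I'}+(1-p_I)z_{I''}$ and $\tilde D_I=0$.
4. If $I$ is auditable, toss a coin. With probability $q$, call $\mathrm{Audit}(I)$ and set $\tilde D_I=q^{-1}m_I\left(h_I-\frac12h_{I'}-\frac12h_{I''}\right)$.
5. Set $M_I=M_{I'}+M_{I''}+\tilde D_I$.

**End of Algorithm**

**Algorithm** $\mathrm{Audit}(I)$

1. If $h_I$ has already been computed, return. Otherwise call $\mathrm{Audit}(I')$ and $\mathrm{Audit}(I'')$.
2. Set $\bar h_I=p_Ih_{I'}+(1-p_I)h_{I''}$ and $o_I=z_I-(m_I/\theta)v_I$.
3. Define $k'$ by $2^{k'}=d^{19}m_I$. Set $\lambda_I=1/(\mu_{k'}-\mu_k)$ and
$$F_I(x)=F(x)-\langle\bar h_I,x\rangle+\frac{\|x-o_I\|^2}{2\lambda_I}.$$
4. Compute $y_I=\mathrm{Solve}_{k'}(F_I,o_I)$ and query $h_I=\mathcal G(\xi,y_I)$.

**End of Algorithm**

**Algorithm** $\mathrm{Solve}_k(F,x_0)$

1. Set $F_k=F$ and $X_{k+1}=x_0$.
2. For $s=k,k-1,\ldots,0$, obtain $X_s$ by running $\mathrm{Epoch}_s$ on $F_s$ for $n_d$ consecutive times, starting from $X_{s+1}$. If $s\ge1$, set $F_{s-1}=F_s+\frac{3\mu_s}2\|\cdot-X_s\|^2$.
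3. Return $X_0$.

**End of Algorithm**

We have $F_I\in\mathcal F_{k'}$ and $F_s\in\mathcal F_s$. In every audit $2^{k'}\le N/d^9$, so $k'<k$ and the recursion terminates.

## 4. Upper Bounds for the Framework

We prove two properties by simultaneous induction on $k$. The absolute constant $C_1$ is chosen together with $\rho$.

**Definition 3.** The following properties are required to hold for every $F\in\mathcal F_k$, every oracle and every $x_0$.

$(\mathrm E_k)$ $\mathrm{Epoch}_k$ makes at most $2N$ expected calls. There is a witness $\omega$ of cost $3N$, with $N^2\le|\omega|\le C_1N^2$, such that the output $X$ satisfies
$$\mathbb E\Delta(X)\le\rho\Delta(x_0)+\omega[F,(2k+1)P_0].$$

$(\mathrm S_k)$ $\mathrm{Solve}_k$ makes at most $d^{3/2}N$ expected calls. There is a witness $\omega$ of cost $d^{3/2}N$, with $|\omega|\le d^{5/2}$, such that the output $X$ satisfies
$$\mathbb E\|\nabla F(X)\|^2\le d^{-1}\mu_k^2\|x_0-x^*\|^2+\omega[F,(2k+2)P_0].$$

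If $(\mathrm E_k)$ holds, then the output $X$ of $n\ge1$ consecutive epochs satisfies

$$\mathbb E\Delta(X)\le\rho^n\Delta(x_0)+\omega[F,(2k+1)P_0],\qquad N^2\le|\omega|\le\frac{C_1N^2}{1-\rho}.\tag{3}$$

Here $\omega$ is the sum of the expected witnesses of the epochs with weights $\rho^{n-1},\ldots,\rho,1$. Its cost is $(2n+1)N$.

### 4.1. From Epochs to Small Gradients

**Lemma 4.** *Properties $(\mathrm E_0),\ldots,(\mathrm E_k)$ imply $(\mathrm S_k)$.*

**Proof.** Let $x_s^*$ minimize $F_s$. Put $\nu_s=\mu_s\|X_s-x_s^*\|$ for $s\le k$, and $\nu_{k+1}=\mu_k\|x_0-x^*\|$.

Comparing the values of $F_{s-1}$ at $x_{s-1}^*$ and $x_s^*$ gives $\|X_s-x_{s-1}^*\|\le\|X_s-x_s^*\|$. Hence $\|\nabla F_s(x_{s-1}^*)\|\le3\nu_s$ and $\mu_s\|X_{s+1}-x_s^*\|\le4\nu_{s+1}$. Repeated use of Lemma 1 gives

$$\|\nabla F(x)\|\le\|\nabla F_s(x)\|+3\sum_{i=s+1}^k\nu_i.\tag{4}$$

Condition on the computation before stage $s$. By (3), strong convexity and $2$-smoothness,

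$$\mathbb E\nu_s^2\le2\mu_s\rho^{n_d}\|X_{s+1}-x_s^*\|^2+\omega_s[F_s,(2s+1)P_0],$$

where $|\omega_s|\le C_2:=2C_1/(1-\rho)$. The first term is at most $d^{-3}\nu_{s+1}^2$.

Let $\Sigma=\mathbb E\sum_{s=0}^k\nu_s^2$ and $\omega'=\sum_s\mathbb E\omega_s$. Apply (2) and (4), and sum over $s$:

$$\Sigma\le d^{-3}(\Sigma+\nu_{k+1}^2)+\frac{9C_2d^2}{P_0}\Sigma+\omega'[F,(2k+2)P_0].$$

The coefficient of $\Sigma$ on the right is at most $1/2$. Since $\|\nabla F_0(X_0)\|\le2\nu_0$, inequality (4) yields

$$\mathbb E\|\nabla F(X_0)\|^2\le9d\,\Sigma\le18d^{-2}\nu_{k+1}^2+18d\,\omega'[F,(2k+2)P_0].$$

The witness $18d\,\omega'$ has mass at most $18C_2d^2$. Both the algorithm and the witness cost at most $(4n_d+1)N$. These bounds give $(\mathrm S_k)$ for large $d_0$. ∎

### 4.2. Analysis of One Epoch

For the analysis, suppose that every auditable block is audited just before its coin is tossed. The coin then decides only whether $\tilde D_I$ is set to zero. This does not change the law of the output, because $\mathrm{Audit}(I)$ uses only $z_I,v_I,h_{I'},h_{I''}$ and fresh randomness.

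For $j(I)\le J$, let $g_I=\nabla F(y_I)$ and $\ell_I(x)=F(y_I)+\langle g_I,x-y_I\rangle$. For $j(I)>J$, define each of $h_I,g_I,\ell_I$ as the average of the corresponding objects for $I'$ and $I''$. Every $\ell_I$ is an affine minorant of $F$ with slope $g_I$. Put

$$G_I=m_Ig_I,\qquad H_I=m_Ih_I,\qquad E_I=H_I-G_I,\qquad\gamma_I=F(z_I)-\ell_I(z_I)\ge0.$$

At level $0$ we have $\gamma_I=0$. For the other blocks, let $\bar\ell_I=p_I\ell_{I'}+(1-p_I)\ell_{I''}$, and let $\bar g_I$ be its slope. Convexity of $F$ gives

$$F(z_I)-\bar\ell_I(z_I)\le p_I\gamma_{I'}+(1-p_I)\gamma_{I''}+p_I(1-p_I)\langle g_{I'}-g_{I''},z_{I'}-z_{I''}\rangle.\tag{5}$$

For auditable blocks, put $s_I=g_I-\bar h_I$ and $r_I=\nabla F_I(y_I)$. Then

$$o_I-y_I=\lambda_I(s_I-r_I).\tag{6}$$

We write $\sum^{\rm a}$ for a sum over the auditable blocks. Such sums are empty unless $B=d^{28}$. Define

$$S=\mathbb E\sum\nolimits^{\rm a}\|m_Is_I\|^2,\qquad R=\mathbb E\sum\nolimits^{\rm a}\|m_Ir_I\|^2,\qquad V=\mathbb E\sum\nolimits^{\rm a}\|\tilde D_I\|^2,\qquad Z=\mathbb E\sum_I\|G_I\|^2,$$

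$$\Phi=\mathbb E\sum_Ia_{j(I)}\|M_I\|^2+d^{25}S,\qquad U=B\,\mathbb E\sum_{j(I)\le J}\|E_I\|^2,\qquad\Gamma=\theta\,\mathbb E\sum_{j(I)=J}\gamma_I.$$

The quantities $\Phi$ and $\Gamma$ measure progress. The quantities $U$, $R$ and $V$ measure the oracle errors, the residuals of the audits, and the sampling noise.

**Lemma 5.** *The following bounds hold.*

1. *$\mathbb E\sum_I\|M_I\|^2\le d\,\Phi$ and $\mathbb E\sum_I\|E_I\|^2/a_{j(I)}\le4U$.*
2. *$M_I-H_I$ has conditional mean zero given the computation before $I$ starts. For each level $j$, we have $\mathbb E\sum_{j(I)=j}\|M_I-H_I\|^2\le V$.*
3. *$V\le Cd^{-2}(\Phi+U)$ and $Z\le Cd(\Phi+U)$.*

**Proof.** The first bound follows from $a_j\ge1/d$. At a level $j\ge J$, each $E_I$ is a sum of $2^{j-J}$ errors of level $J$. Also $\sum_{j\ge J}2^{j-J}/a_j\le B\sum_j2^{-(k-j)/2}\le4B$. At a level $j<J$ we have $1/a_j\le d\le B$. The Cauchy–Schwarz inequality now gives the rest of part 1.

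Let $D_I=H_I-H_{I'}-H_{I''}$. For an auditable block, $D_I$ is determined before its coin is tossed, and $\tilde D_I$ has conditional mean $D_I$. So the vectors $\tilde D_I-D_I$, taken in the order of the tosses, are martingale differences. Part 2 follows because $M_I-H_I$ is the sum of these differences over the auditable blocks contained in $I$.

Parts 1 and 2 give $Z\le C(d\,\Phi+dV+U)$. For an auditable block,

$$D_I=m_Is_I+E_I-2\beta(H_{I'}-H_{I''}).$$

Therefore

$$V=q^{-1}\mathbb E\sum\nolimits^{\rm a}\|D_I\|^2\le Cd^{23}(S+d^{-28}U+d^{-26}Z)\le Cd^{-2}(\Phi+U+V).$$

Part 3 follows for large $d_0$. ∎

Let $w_t=y_t-y_{t+1}=\frac14h_{\{t\}}+v_{\{t+1\}}$ for $1\le t<N$. The points $z_{I'}$ and $z_{I''}$ average the queries of their blocks with the same weights. Hence

$$z_{I'}-z_{I''}\ \text{ is a convex combination of the vectors }\ w_t+\cdots+w_{t+m_I/2-1},\quad t\in I'.\tag{7}$$

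Suppose $t,t+1\in I$. Then $v_{\{t+1\}}-v_I$ is a sum of terms $c_{j(A)+1}M_A$ over blocks $A\subsetneq I$, with at most one block per level. It follows that

$$\|w_t-v_I\|^2\le\Omega_I^2:=d\sum_{A\subsetneq I}\|M_A\|^2,\qquad\mathbb E\sum_I\Omega_I^2\le d^3\Phi.\tag{8}$$

The next lemma is the main inequality for an audit. The weight $p_I$ and the center $o_I$ were chosen so that $v_I$ cancels from its right side.

**Lemma 6.** *For every auditable block,*

$$\begin{aligned}\langle G_I-G_{I'}-G_{I''},v_I\rangle+\theta(\gamma_I-\gamma_{I'}-\gamma_{I''})+4d^{25}\|m_Is_I\|^2\qquad\\\le2\beta\|G_{I'}-G_{I''}\|\,\Omega_I+Cd^{25}\left(\|E_{I'}\|^2+\|E_{I''}\|^2+\|m_Ir_I\|^2\right).\end{aligned}$$

**Proof.** We omit the subscript $I$ and use primes for the two halves. Since $\ell(y)=F(y)\ge\bar\ell(y)$, we have $\ell(z)\ge\bar\ell(z)+\langle g-\bar g,z-y\rangle$. Combine this with (5), multiply by $\theta$, and use $\theta p(1-p)=2\beta$:

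$$\theta\gamma+\theta\langle g-\bar g,z-y\rangle\le\theta(\gamma'+\gamma'')+2\beta\langle g'-g'',z'-z''\rangle.\tag{9}$$

By (7) and (8), $\|z'-z''-\frac m2v\|\le\frac m2\Omega$. So the last term of (9) is at most

$$2\beta\langle G'-G'',v\rangle+2\beta\|G'-G''\|\,\Omega.$$

By (6), $\theta(z-y)=mv+\theta\lambda(s-r)$. Also,

$$m(g-\bar g)=G-G'-G''+2\beta(G'-G'').$$

Thus the term $2\beta\langle G'-G'',v\rangle$ occurs on both sides of (9) and cancels.

It remains to bound $\theta\lambda\langle g-\bar g,s-r\rangle$ from below. With $\bar e=\bar h-\bar g$,

$$\langle g-\bar g,s-r\rangle=\langle s+\bar e,s-r\rangle\ge\tfrac12\left(\|s\|^2-\|\bar e\|^2-\|r\|^2\right),$$

because the difference of the two sides is $\frac12\|s+\bar e-r\|^2$. Finally, $8d^{25}m^2\le\theta\lambda\le12d^{25}m^2$ and $m^2\|\bar e\|^2\le4(\|E'\|^2+\|E''\|^2)$. ∎

**Lemma 7.** $\ \mathbb E\Delta(x_N)+\frac1{80}\Phi+\Gamma\le\Delta(x_0)+C(U+d^{25}R)$.

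**Proof.** Define $\Pi_I=\langle G_I,v_I\rangle+\frac12c_{j(I)}\|M_I\|^2$.

Let $I=\{t\}$. Convexity gives $F(y_t)\le F(x_{t-1})-\langle g_I,v_I\rangle$. Smoothness gives

$$F(x_t)-F(y_t)\le-\tfrac14\langle g_I,h_I\rangle+\tfrac1{16}\|h_I\|^2\le-\tfrac18\|h_I\|^2+\tfrac14\|E_I\|^2.$$

Since $c_0\le1/4$,

$$\Pi_I\le F(x_{t-1})-F(x_t)+\tfrac14\|E_I\|^2.\tag{10}$$

Now let $I$ have level $j\ge1$. By Lemma 5(2), $\mathbb E\langle G_{I''},M_{I'}\rangle=\mathbb E\langle M_{I''}-E_{I''},M_{I'}\rangle$. Use $v_{I'}=v_I$, $v_{I''}=v_I+c_jM_{I'}$ and $c_{j-1}=c_j+a_{j-1}/20$ to obtain

$$\begin{aligned}\mathbb E(\Pi_{I'}+\Pi_{I''})=\mathbb E\Big[&\langle G_{I'}+G_{I''},v_I\rangle+\frac{c_j}2\|M_{I'}+M_{I''}\|^2\\&-c_j\langle E_{I''},M_{I'}\rangle+\frac{a_{j-1}}{40}\left(\|M_{I'}\|^2+\|M_{I''}\|^2\right)\Big].\end{aligned}$$

Since $\|M_I\|^2\le\|M_{I'}+M_{I''}\|^2+2\|M_I\|\|\tilde D_I\|$, it follows that

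$$\begin{aligned}&\mathbb E\Big[\Pi_I-\Pi_{I'}-\Pi_{I''}+\frac{a_{j-1}}{40}\left(\|M_{I'}\|^2+\|M_{I''}\|^2\right)\Big]\\&\qquad\le\mathbb E\Big[\langle G_I-G_{I'}-G_{I''},v_I\rangle+\|E_{I''}\|\|M_{I'}\|+\|M_I\|\|\tilde D_I\|\Big].\end{aligned}\tag{11}$$

The inner product on the right vanishes for $j>J$, and Lemma 6 bounds it for $j\le J$. At the root, $\Pi_{I_0}=\frac{a_k}{40}\|M_{I_0}\|^2$.

Sum (10) and (11) over all blocks. The terms $\Pi_I$ and $\gamma_I$ telescope. Lemma 5(1), inequality (8) and Cauchy–Schwarz give

$$\mathbb E\Delta(x_N)+\frac\Phi{40}+\Gamma\le\Delta(x_0)+C\left(U+\sqrt{U\Phi}+\sqrt{d\,\Phi V}+\beta\sqrt{d^3\Phi Z}+d^{25}R\right).$$

By Lemma 5(3), the third and fourth terms in the parentheses are at most $Cd^{-1/2}(\Phi+U)$. Apply Young's inequality to $\sqrt{U\Phi}$ and take $d_0$ large. ∎

**Lemma 8.** $\ \mathbb E\Delta(z_{I_0})\le C(\Phi+U+\Gamma)$.

**Proof.** Write $z=z_{I_0}$. Since $\ell_{I_0}(x^*)\le F(x^*)$ and $\mu_k=N^{-2}$,

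$$\Delta(z)\le\gamma_{I_0}+\langle g_{I_0},z-x^*\rangle\le\gamma_{I_0}+\|G_{I_0}\|^2+\frac{\mu_k}4\|z-x^*\|^2.$$

Strong convexity then gives $\Delta(z)\le2\gamma_{I_0}+2\|G_{I_0}\|^2$.

Let $\mathsf g_j^2$ and $\mathsf m_j^2$ be the sums of $\|G_I\|^2$ and of $\|M_I\|^2$ over level $j$. Let $\|w\|^2=\sum_t\|w_t\|^2$. A block of level $j$ contributes to $v_{\{t\}}$ for at most $2^j$ values of $t$, and different blocks of the same level contribute at different times. The triangle inequality therefore gives $\|w\|\le\sum_j2^{j/2}\mathsf m_j$.

For $j(I)>J$, inequality (5) implies

$$m_I\gamma_I\le m_{I'}\gamma_{I'}+m_{I''}\gamma_{I''}+\tfrac12\|G_{I'}-G_{I''}\|\|z_{I'}-z_{I''}\|.$$

By (7) and Cauchy–Schwarz, the last term sums over level $j$ to at most $2^{(j-1)/2}\mathsf g_{j-1}\|w\|$. Sum over the levels, divide by $N$, and use $2^{(j-k)/2}\le a_j$:

$$\gamma_{I_0}\le\frac1B\sum_{j(I)=J}\gamma_I+\Big(\sum_ja_j\mathsf g_j\Big)\Big(\sum_ja_j\mathsf m_j\Big).$$

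The first term vanishes if $J=0$. Otherwise $1/B\le\theta$, so its expectation is at most $\Gamma$. The second term is at most $\frac52\sum_ja_j(\mathsf g_j^2+\mathsf m_j^2)$. Lemma 5 gives

$$\mathbb E\sum_ja_j\mathsf g_j^2\le C(\Phi+V+U)\le C(\Phi+U).$$

This also bounds $\mathbb E\|G_{I_0}\|^2$, because $a_k\ge1$. ∎

### 4.3. Closing the Induction

**Theorem 9.** *There are absolute constants $\rho\in(0,1)$, $C_1$ and $d_0$ such that $(\mathrm E_k)$ and $(\mathrm S_k)$ hold for all $0\le k<d$.*

**Proof.** By Lemma 4, it suffices to derive $(\mathrm E_k)$ from $(\mathrm S_{k'})$ for all $k'<k$.

*Cost.* Auditing $I$ together with all of its sub-blocks takes at most $2d^{5/2}d^{19}m_I$ expected calls. The coins therefore cause at most

$$q\cdot d\cdot2d^{5/2}d^{19}N=2d^{-1/2}N$$

expected calls. Together with the $N$ calls at level $0$, the total is at most $2N$.

*The witness.* Put $P=(2k+1)P_0$. Let $\omega_I$ be the witness of the call to Solve in $\mathrm{Audit}(I)$, given the computation before that call. Define

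$$\omega_0=B\sum_{j(I)\le J}m_I^2\operatorname{Law}(y_I)+d^{25}\sum\nolimits^{\rm a}m_I^2\,\mathbb E\omega_I.$$

The sum of $m_I^2$ over $j(I)\le J$ lies between $N^2/B$ and $2N^2/B$. Hence $N^2\le|\omega_0|\le3N^2$. To sample from $\omega_0$, choose a term, run the epoch, and audit the chosen block. Then return $y_I$ or sample from $\omega_I$, according to the term. The expected cost is at most $3N$.

*The errors.* The first part of $\omega_0$ contributes at least $U-(B/P)Z\ge U-d^{-2}Z$ to $\omega_0[F,P]$.

For the second part, let $x_I^*$ minimize $F_I$. By (6) and strong convexity, every outcome of the audit satisfies

$$\mu_{k'}\|o_I-x_I^*\|\le2\|s_I\|+3\|r_I\|.$$

The proof of Lemma 1 also gives $\|\nabla F(x_I^*)\|\le\|g_I\|+\|r_I\|$. Apply $(\mathrm S_{k'})$ to $F_I$. Then apply Lemma 1 and (2), which is allowed because $P\ge(2k'+3)P_0$. Multiplying by $m_I^2$ and summing, we get

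$$R\le\frac Cd(S+R)+2d^{-27}(Z+R)+\sum\nolimits^{\rm a}m_I^2\,\mathbb E\omega_I[F,P].$$

Combine the two parts and use Lemma 5(3):

$$U+d^{25}R\le\omega_0[F,P]+\frac Cd\left(\Phi+U+d^{25}R\right).$$

For large $d_0$, this implies

$$U+d^{25}R\le2\omega_0[F,P]+\frac Cd\Phi.\tag{12}$$

*Contraction.* Lemmas 7 and 8 give absolute constants $c_*\in(0,1]$ and $C_*\ge1$, independent of $\rho$ and $C_1$, such that

$$\mathbb E\Delta(x_N)+c_*\mathbb E\Delta(z_{I_0})+\frac\Phi{160}\le\Delta(x_0)+C_*(U+d^{25}R).$$

Substitute (12). For large $d_0$ the term in $\Phi$ is absorbed, and we obtain

$$\mathbb E\Delta(x_N)+c_*\mathbb E\Delta(z_{I_0})\le\Delta(x_0)+2C_*\omega_0[F,P].$$

Set $\rho=1/(1+c_*)$, $C_1=6C_*$ and $\omega=2\rho C_*\omega_0$. Convexity gives $(\mathrm E_k)$. The constant $d_0$ is chosen last. ∎

## 5. Convergence with Arbitrary and with Small Errors

Let $F$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Then $F/L\in\mathcal F_k$ for $k=\lceil\log_4\kappa\rceil$, and $N\le2\sqrt\kappa$. In this section $d$ is the least admissible power of two, so $d=O(\log(2\kappa))$. From now on we write

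$$P=2d^{31},$$

which is at least $(2k+1)P_0$.

**Theorem 10.** *For every oracle and every $n\ge1$, we can generate a point $W$ with $O(n\sqrt\kappa)$ expected calls such that*

$$\mathbb E\|\nabla F(W)\|^2\le P\left(\mathbb E\,\mathcal E(W)+\rho^n\mu\Delta(x_0)\right).$$

**Proof.** First let $F\in\mathcal F_k$. Sample $W$ from the witness in (3). The left side of (3) is nonnegative, and $|\omega|\ge1/\mu_k$. Therefore

$$\mathbb E\|\nabla F(W)\|^2\le P\left(\mathbb E\,\mathcal E(W)+\rho^n\mu_k\Delta(x_0)\right).\tag{13}$$

This holds for every admissible $d$. In general, apply (13) to $F/L$ and use $L\mu_k\le\mu$. ∎

**Theorem 11.** *Assume (1) with $\alpha\le c/\log^{16}(2\kappa)$, and let $0<\varepsilon\le1/2$. With $O(\sqrt\kappa\log(1/\varepsilon))$ expected calls we can compute $X$ such that*

$$\mathbb E\Delta(X)\le\varepsilon\Delta(x_0)+C\sigma^2/\mu.$$

*The algorithm does not need to know $\sigma$.*

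**Proof.** For small $c$ we have $\alpha^2\le1/P$. Then every witness satisfies $\omega[F/L,P]\le|\omega|\sigma^2/L^2$. Apply (3) to $F/L$ with $\rho^n\le\varepsilon$, and use $N^2\le4\kappa$. ∎

The standard proximal reduction, as in [3], extends this result to nonconvex functions.

**Corollary 12.** *Let $F$ be $L$-smooth and bounded below, and let $F+\frac\ell2\|\cdot\|^2$ be convex, where $0<\ell\le L$. Assume (1) with $\sigma=0$ and $\alpha\le c/\log^{16}(2L/\ell)$. For every $n\ge1$, using $O\big((n+\log\log(4L/\ell))\sqrt{L/\ell}\big)$ expected calls, we can compute $W$ such that*

$$\mathbb E\|\nabla F(W)\|^2\le\frac{C\ell\,(F(x_0)-\inf F)}n.$$

**Proof.** The function $F_x=F+\ell\|\cdot-x\|^2$ is $\ell$-strongly convex and $3L$-smooth. Let $x^+$ be its minimizer, and let $\delta(x)=F(x)-F_x(x^+)\ge\frac\ell2\|x-x^+\|^2$. For every $z$ we have $\|\nabla F(z)\|\le3\|\nabla F_x(z)\|+2\ell\|x-x^+\|$. Hence

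$$\|\nabla F(z)\|^2\le18\|\nabla F_x(z)\|^2+16\ell\delta(x).\tag{14}$$

So the oracle for $F_x$ satisfies (1) with relative error $\sqrt{18}\,\alpha$ and $\sigma^2=16\alpha^2\ell\delta(x)$. For small $c$, Theorem 11 with $\varepsilon=1/4$ gives a point $X$ with $\mathbb EF(X)\le\mathbb EF_x(X)\le F(x)-\delta(x)/2$.

Repeat this step $n$ times, and choose one of the $n$ starting points $x$ uniformly. Then $\mathbb E\delta(x)\le2(F(x_0)-\inf F)/n$. Apply Theorem 10 to $F_x$, starting at $x$, with $O(\log P)$ epochs. Given $x$, this yields

$$\mathbb E\|\nabla F_x(W)\|^2\le P\alpha^2\,\mathbb E\|\nabla F(W)\|^2+\ell\delta(x).$$

For small $c$ we have $36P\alpha^2\le1$. Then (14) gives $\mathbb E\|\nabla F(W)\|^2\le68\ell\,\mathbb E\delta(x)$. ∎

## 6. Convergence with a Constant Relative Error

For a smooth convex $\phi$, define the Moreau envelope

$$\phi^\Lambda(y)=\min_z\left\{\phi(z)+\frac{\|z-y\|^2}{2\Lambda}\right\}.$$

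We use three standard facts. The envelope is convex and $(1/\Lambda)$-smooth. Its gradient $g^*=\nabla\phi^\Lambda(y)$ satisfies $g^*=\nabla\phi(y-\Lambda g^*)$. Finally, $(\phi^\Lambda)^{\Lambda'}=\phi^{\Lambda+\Lambda'}$.

We will pass from $\phi$ to its envelope many times, so the error parameter must not increase at all. The following kind of oracle has this property.

**Definition 13.** An *$\alpha$-hinted oracle* for $\phi$ takes a point $x$ and a vector $u$, called the hint. Using fresh randomness, it returns a square-integrable vector $h$ such that

$$\mathbb E\|h-\nabla\phi(x)\|^2\le\alpha^2\,\mathbb E\|h\|^2+\alpha^2\,\mathbb E\|h-u\|^2.$$

An oracle satisfying (1) with $\sigma=0$ gives an $\alpha$-hinted oracle by ignoring the hint and returning $h=\mathcal G/(1-\alpha^2)$. Indeed, for every vector $g$,

$$\|h-g\|^2-\alpha^2\|h\|^2=\frac{\|\mathcal G-g\|^2-\alpha^2\|g\|^2}{1-\alpha^2}.$$

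**Lemma 14.** *Let $k<d$, $K=4P$, $\alpha^2=1/(8K)$ and $\Lambda=K4^k$. Let $\phi$ be convex and $1$-smooth. An $\alpha$-hinted oracle for $\phi^\Lambda$ can be implemented with at most $d^{33}2^k$ expected calls to an $\alpha$-hinted oracle for $\phi$.*

**Proof.** Fix the query point $y$. Put $g^*=\nabla\phi^\Lambda(y)$ and

$$Q(h)=\|h-g^*\|^2-\alpha^2\|h\|^2.$$

Given a hint $u$, we must produce $h$ with $\mathbb EQ(h)\le\alpha^2\mathbb E\|h-u\|^2$. We first achieve the weaker bound

$$\mathbb EQ(h)\le(1-2\alpha^2)\,\mathbb E\|h-u\|^2.\tag{15}$$

*Step 1: one witness.* Let $x=y-\Lambda u$, and consider

$$F(z)=\phi(z)-\langle g^*,z\rangle+\frac{\mu_k}2\|z-x\|^2.$$

This function belongs to $\mathcal F_k$. Let $h(z)$ denote an answer of the given oracle at $z$ with hint $u$. We use $h(z)-u+\mu_k(z-x)$ as an inexact oracle for $F$. This does not require knowledge of $g^*$.

Generate $W$ as in (13), starting at $x$, with $n=n_d$. Make one more call $h=h(W)$. Write

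$$s=\nabla\phi(W)-g^*,\qquad\delta=h-u,\qquad a=u-g^*,\qquad r=\nabla F(W)=s+\mu_k(W-x).$$

The error of the oracle for $F$ in this last call is $\delta-s$. If $z^*$ minimizes $F$, then $\mu_k\|x-z^*\|\le2\|r\|+\|s\|$ for every outcome. Since $\Delta(x)\le\|x-z^*\|^2$ and $P\rho^{n_d}\le\mu_k/16$, inequality (13) gives

$$\mathbb E\|r\|^2\le P\,\mathbb E\|\delta-s\|^2+\tfrac1{16}\mathbb E(2\|r\|+\|s\|)^2.$$

Hence $\mathbb E\|r\|^2\le2P\,\mathbb E\|\delta-s\|^2+\frac14\mathbb E\|s\|^2$.

Monotonicity of $\nabla\phi$ between $W$ and $y-\Lambda g^*$ gives $\langle s,r-s-Ka\rangle\ge0$. Therefore

$$2\,\mathbb E\langle s,a\rangle\le\frac1K\mathbb E\left(\|r\|^2-\|s\|^2\right)\le\frac12\mathbb E\|\delta-s\|^2-\frac3{4K}\mathbb E\|s\|^2.$$

We also have $\|h-g^*\|^2=\|h-\nabla\phi(W)\|^2+2\langle s,a+\delta\rangle-\|s\|^2$. Apply Definition 13 conditionally on $W$:

$$\begin{aligned}\mathbb EQ(h)&\le\mathbb E\left[(1+\alpha^2)\|\delta\|^2+2\langle s,a\rangle-\|\delta-s\|^2\right]\\&\le\mathbb E\left[(1+\alpha^2)\|\delta\|^2-\frac12\|\delta-s\|^2-\frac3{4K}\|s\|^2\right]\\&\le\left(1+\alpha^2-\frac3{8K}\right)\mathbb E\|\delta\|^2.\end{aligned}$$

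This is (15).

*Step 2: averaging.* For $t\in[0,1]$, the quadratic $Q$ satisfies

$$Q((1-t)u+th)=(1-t)Q(u)+tQ(h)-t(1-t)(1-\alpha^2)\|h-u\|^2.\tag{16}$$

Set $u_0=u$. For $i\ge1$, obtain $h_i$ from Step 1 with hint $u_{i-1}$, and set $u_i=(1-\alpha^2)u_{i-1}+\alpha^2h_i$. Since $(1-\alpha^2)^2\ge1-2\alpha^2$, (15) and (16) give

$$\mathbb EQ(u_i)\le(1-\alpha^2)\,\mathbb EQ(u_{i-1}).$$

Take $n=\lceil\alpha^{-2}\ln\alpha^{-2}\rceil$ and $\tau=(1-\alpha^2)^n\le\alpha^2$. Return $h=(u_n-\tau u)/(1-\tau)$. Apply (16) with $t=1-\tau$, and use $\mathbb EQ(u_n)\le\tau Q(u)$. The terms $\tau Q(u)$ cancel, leaving

$$\mathbb EQ(h)\le\tau\,\mathbb E\|h-u\|^2\le\alpha^2\,\mathbb E\|h-u\|^2.$$

There are $O(d^{31}\log d)$ iterations, each with at most $d^{3/2}2^k$ expected calls. The total is at most $d^{33}2^k$. ∎

**Theorem 15.** *Let $F$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Assume (1) with $\sigma=0$ and $\alpha\le1/2$. There is a randomized algorithm that, given $L,\mu,\alpha$ and $0<\varepsilon\le1/2$, returns $X$ with $\mathbb E\Delta(X)\le\varepsilon\Delta(x_0)$ using at most*

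$$C\,\kappa^{\frac12+C\alpha^{1/16}}\log\frac1\varepsilon$$

*expected oracle calls. The constant $C$ is absolute.*

**Proof.** Scale $F$ so that $L=1$. Theorem 11 covers $\alpha=0$.

Suppose $\alpha$ exceeds a fixed positive constant. The step $x-\mathcal G(\xi,x)$ decreases $F$ in expectation by at least $\frac12(\|\nabla F(x)\|^2-\mathcal E(x))\ge\frac{3\mu}4\Delta(x)$. Then $O(\kappa\log(1/\varepsilon))$ calls suffice, which is the claimed bound for large $C$.

Otherwise, let $d\ge d_0$ be the largest power of two with $64d^{31}\alpha^2\le1$. Increase $\alpha$ by a bounded factor so that equality holds. This is the value of $\alpha$ in Lemma 14. Put $k_0=\lceil\log_4\kappa\rceil$. If $k_0<d$, then (3) and $\alpha^2\le1/P$ give the bound $O(\sqrt\kappa\log(1/\varepsilon))$.

If $k_0\ge d$, set $b=\lceil k_0/(d-1)\rceil$ and $k=\lceil k_0/b\rceil$. Then $k<d$, $k_0\le kb\le k_0+b$, and $b=O((\log\kappa)/d)$. Definition 13 is preserved when the function, the hint and the answer are rescaled together. We can therefore apply Lemma 14 $b$ times, each time rescaling the current envelope to be $1$-smooth. The result is an $\alpha$-hinted oracle for $F^\Lambda$ with $\Lambda\ge4^{kb}\ge\kappa$. The expected cost of one call is at most

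$$(d^{33}2^k)^b\le2\sqrt\kappa\,(2d^{33})^b.$$

Query this oracle at $x$ with hint $0$, and let $g=\nabla F^\Lambda(x)$. The answer satisfies $\mathbb E\|h-g\|^2\le2\alpha^2\mathbb E\|h\|^2$. As $\alpha$ is small, this implies $\mathbb E\|h-g\|^2\le\|g\|^2/16$.

Strong convexity gives $\|x-\Lambda g-x^*\|\le\|x-x^*\|/(1+\mu\Lambda)\le\frac12\|x-x^*\|$. Smoothness of the envelope gives $\Lambda\|g\|\le\|x-x^*\|$. Hence

$$\mathbb E\|x-\Lambda h-x^*\|^2\le\tfrac9{16}\|x-x^*\|^2.$$

After $O(\log(\kappa/\varepsilon))$ such steps, the expected gap is at most $\varepsilon\Delta(x_0)$. Since $\log\kappa=O(bd)$, the total cost is at most

$$\sqrt\kappa\,d^{Cb}\log\frac1\varepsilon\le\kappa^{\frac12+C'(\log d)/d}\log\frac1\varepsilon.$$

Finally, $d=\Theta(\alpha^{-2/31})$ and $2/31>1/16$, so $(\log d)/d=O(\alpha^{1/16})$. ∎

## 7. A Lower Bound

A *linear-span method* keeps every query, and its output, in $x_0$ plus the span of the answers received so far. It may be randomized. All algorithms in this paper are of this kind.

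Lower bounds for these methods from quadratics with affine gradient perturbations are due to Vasin and Gasnikov [18]. We include a short proof of the form we need.

**Theorem 16.** *Let $0\le\alpha<1$, $\kappa>1$, and*

$$\chi=\frac\pi{2(\pi-\arcsin\alpha)}\ge\frac12+\frac\alpha{2\pi}.$$

*There are a quadratic with condition number $\kappa$ and a deterministic oracle satisfying (1) with $\sigma=0$ for which every linear-span method with $\mathbb E\Delta(X)\le\varepsilon\Delta(x_0)$ makes at least $\frac{\kappa^\chi-1}4\ln\frac1{\kappa\varepsilon}$ expected calls.*

**Proof.** Put $\vartheta=\arcsin\alpha$, $b=1-2\vartheta/\pi$ and $r=(\kappa^\chi-1)/(\kappa^\chi+1)$. Then $\chi=1/(1+b)$. Work in $\ell^2(\mathbb Z)$, and identify the shift $e_n\mapsto e_{n-1}$ with multiplication by $z$ on the unit circle. Define real convolution operators by the symbols

$$A(z)=|1-rz|^{1+b},\qquad\tilde A(z)=\cos\vartheta\,(1-r/z)(1-rz)^b.$$

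The operator $A$ is positive definite with condition number $\left(\frac{1+r}{1-r}\right)^{1+b}=\kappa$. We have $\tilde A/A=\cos\vartheta\,e^{i\varphi}$, where $\varphi=(b-1)\arg(1-rz)$. Since $|\varphi|\le\vartheta$, it follows that $|\tilde A/A-1|\le\sin\vartheta=\alpha$.

Let $x_0=0$ and $x^*=\sum_{n\ge0}r^ne_n$. Define

$$F(x)=\tfrac12\langle x-x^*,A(x-x^*)\rangle,\qquad\mathcal G(x)=\tilde A(x-x^*).$$

Parseval's identity gives (1).

The vector $\tilde Ax^*=\cos\vartheta\,(1-rz)^be_0$ is supported on $n\le0$. The operator $\tilde A$ extends a support to the right by at most one coordinate. After $T$ calls, the output is therefore supported on $n<T$. Thus $\|X-x^*\|^2\ge r^{2T}\|x^*\|^2$, and $\Delta(X)\ge r^{2T}\Delta(x_0)/\kappa$. Jensen's inequality and $\ln(1/r)\le2/(\kappa^\chi-1)$ complete the proof. ∎

In particular, the bound $O(\sqrt\kappa\log(1/\varepsilon))$ for all $\varepsilon$ requires $\alpha=O(1/\log\kappa)$. Together with Theorem 11, this shows that the number $\log_2(1/\alpha)$ of accurate bits needed by linear-span methods for full acceleration is $\Theta(\log\log\kappa)$.

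## 8. Conclusions and Future Developments

A relative gradient error $\alpha$ raises the exponent of the condition number by only a power of $\alpha$, even when the error is deterministic and systematic. The method re-measures sums of gradients at a small random set of blocks, and it controls the error through a witness that can itself be sampled.

Several questions remain. The first is the correct power of $\alpha$, which lies between $1/16$ and $1$. The second concerns the oracle. Our proof uses that its law at a point does not depend on earlier queries, so it does not cover errors chosen in reaction to the audit coins. We also do not address deterministic algorithms. Finally, it would be useful to find a version with fewer levels and moderate constants that is suitable for low-precision hardware.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

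[2] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 28(2), 2018.

[4] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.

[5] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

[6] B. Fu. Adaptivity via a parallel architecture for stochastic gradient methods. arXiv:2607.28902, 2026.

[7] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 194, 2022.

[8] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56(3), 2008.

[9] N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky, and A. Gasnikov. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.

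[10] G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

[11] H. Lin, J. Mairal, and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: From theory to practice. *J. Mach. Learn. Res.*, 18(212), 2018.

[12] J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

[13] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23(2), 2013.

[14] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[15] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[16] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63(5), 2015.

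[17] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

[18] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[19] A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. arXiv:2102.02921, 2021.

[20] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

[21] A. Vasin, A. Tyurin, and A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

[22] D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
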